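# How large must R be? A dichotomy for cost-sensitive learning with Bregman divergences

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper asks how large the parameter $R$ of the cost-sensitive Bregman divergences of Santos-Rodríguez et al. (2009) must be before their minimization over a softmax model classifies a separable sample correctly. If the cost of an error depends only on the true class, every $R\ge2$ suffices. For every other cost matrix, $R$ may have to be doubly exponential in the size of the sample. The same condition decides the complexity of learning. In the first case, separability is a linear program. In the second, it is complete for the existential theory of the reals, and it is NP-hard to improve appreciably on a constant decision even when a classifier of zero cost exists.

**Keywords** Cost-sensitive learning · Bregman divergence · Separability · Existential theory of the reals

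## 1 Introduction

A standard way to handle unequal error costs is to estimate posterior probabilities and take the decision of least expected cost. Santos-Rodríguez et al. (2009) designed Bregman divergences $D_R$ for this purpose. As $R\to\infty$, their training objective tends to the total cost of the decisions. They report that $R$ is hard to choose, and they suggest that a connection with large margin classifiers may lead to convex algorithms. Their margin analysis is carried out for equal costs, and their experiments have two classes.

We ask how large $R$ must be in the most favorable situation, where the softmax model can classify the sample at zero cost. Three lines of earlier work bear on this question.

1. *Limits of loss functions.* Rosset et al. (2003) give conditions under which a loss yields a maximum margin separator. Santos-Rodríguez and Cid-Sueiro (2012) give conditions under which a sequence of Bregman divergences asymptotically minimizes cost or maximizes a margin. Our question is when the limit takes effect.
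2. *Hardness of approximate learning.* For halfspaces, it is NP-hard to reach accuracy $1/2+\varepsilon$ when accuracy $1-\varepsilon$ is possible (Feldman et al. 2009; Guruswami and Raghavendra 2009). The noise is essential there. Without noise, such hardness is known for models with hidden units, such as intersections of two halfspaces (Khot and Saket 2011).
3. *Hardness of exact training.* Fitting networks with a hidden layer to real outputs is complete for $\exists\mathbb R$, the class of problems reducible to the real solvability of polynomial equations (Abrahamsen et al. 2021; Bertschinger et al. 2023). So are broad families of systems with curved constraints (Miltzow and Schmiermann 2021).

We answer the question for every cost matrix. We also show that both kinds of hardness arise with three classes, no hidden units and no noise, from the costs alone. To our knowledge, neither the size of $R$ nor this dependence on the cost matrix has been studied.

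Several ideas are borrowed. Forcing doubly exponential precision by repeated squaring is classical (Goodman et al. 1989). Replacing a curved constraint by its second-order expansion at such a scale is the method of Miltzow and Schmiermann (2021). Their systems have scalar unknowns, constants and closed constraints, none of which a labeled sample provides directly. Section 5.2 follows the label cover scheme of Khot and Saket (2011) and Guruswami et al. (2016). The main new ingredient is a rigidity property of cost-sensitive decision boundaries.

Section 2 states the results, and Sect. 3 studies the boundaries. Section 4 bounds $R$, Sect. 5 treats complexity, and Sect. 6 concludes.

## 2 Decisions and separability

### 2.1 Cost-sensitive softmax classifiers

The classes are $0,\dots,L-1$, and $u_m$ is the unit vector of class $m$. Deciding $i$ when the class is $j$ costs $c_{ij}$. The matrix $C$ is fixed and rational, with $c_{jj}=0$ and $c_{ij}>0$ for $i\ne j$. Constants may depend on $C$.

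A *classifier* $W$ computes $y=\operatorname{softmax}(Wx)$, where $x\mapsto Wx$ is affine, and takes a decision minimizing $(Cy)_i$. Its *margin* at a point of class $m$ is
$$\mu_m(y)=\min_{i\ne m}(Cy)_i-(Cy)_m .$$
It *separates* a sample $(x^k,m^k)$, $k=1,\dots,K$, if all $K$ margins are positive. The sample is *separable* if some classifier separates it.

Fix $s\ge\max c_{ij}$ and put $z(y)=s\mathbf 1-Cy$. The divergence and the training objective are
$$D_R(u_m,y)=\|z(u_m)\|_R-\sum_i\omega_i\,z_i(u_m),\qquad \omega_i=\Big(\frac{z_i(y)}{\|z(y)\|_R}\Big)^{R-1},\tag{1}$$
$$O_R(W)=\sum_{k=1}^K D_R(u_{m^k},y^k).$$
Santos-Rodríguez et al. (2009) let the offset $s$ vary with the row. We keep it constant, because their Eq. (18) needs the largest $z_i$ to belong to the cheapest decision.

**Definition 1** The value $R$ *resolves* a sample if there is a level greater than $\inf O_R$ such that every classifier with objective below that level separates the sample.

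**Definition 2** The matrix $C$ is *class-weighted* if there are numbers $v_j$ with $c_{ij}=v_j$ for all $i\ne j$.

Every binary cost matrix is class-weighted, and so is the matrix of equal costs. The three-class matrix $c_{ij}=|i-j|$ is not.

### 2.2 Main results

**Theorem 1** *If $C$ is class-weighted, separability can be decided by linear programming, and every $R\ge2$ resolves every separable sample.*

**Theorem 2** *Suppose that $C$ is not class-weighted.*

*(a) There is $c>0$ such that, for infinitely many $K$, some separable sample of $K$ points has the following property. For all $2\le R\le 2^{2^{cK}}$, no classifier with $O_R(W)\le\inf O_R+1$ separates it. These samples have $O(K)$ features, with values in a fixed finite set of rationals.*

*(b) Every separable rational sample of bit length $B$ is resolved by all $R\ge2^{2^{\operatorname{poly}(B)}}$.*

*(c) Deciding whether a rational sample is separable is $\exists\mathbb R$-complete.*

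*(d) There is $c_*>0$ such that, for every $\varepsilon>0$ and some $\gamma=\gamma(\varepsilon)>0$, the following two cases are NP-hard to distinguish, among samples on which the best constant decision has mean cost $c_*$:*

- *some classifier has margin at least $\gamma$ at every point;*
- *every classifier has mean cost at least $(1-\varepsilon)c_*$.*

*Moreover, for each fixed $R\ge R_0(\varepsilon)$, it is NP-hard to distinguish $\inf O_R/K\le\varepsilon$ from $\inf O_R/K\ge c_*-\varepsilon$.*

### 2.3 Divergence and margin

Write $\Delta_R=s(L^{1/R}-1)$ and $\bar\omega=\omega/\|\omega\|_1$.

**Lemma 1** *There are $\alpha_0,\alpha_1>0$ such that, for all $R\ge2$:*

1. *$0\le D_R(u_m,y)\le sL$, and $D_R(u_m,y)\to0$ as $y\to u_m$;*
2. *$D_R(u_m,y)\ge\sum_i\bar\omega_ic_{im}-\Delta_R$;*
3. *if $\mu_m(y)\ge\gamma>0$, then $D_R(u_m,y)\le\Delta_R+sLe^{-R\gamma/s}$;*
4. *if $\mu_m(y)\le\alpha_1/R$, then $D_R(u_m,y)\ge\alpha_0$.*

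*Proof* We have $sy_i\le z_i(y)\le s$ and $s\le\|z(u_m)\|_R\le sL^{1/R}$. Also $\|\omega\|_{R/(R-1)}=1$, so $1\le\|\omega\|_1\le L^{1/R}$. Hölder's inequality and continuity give item 1. Substituting $z_i(u_m)=s-c_{im}$ in (1) gives item 2.

In item 3, $z_i/z_m\le1-\gamma/s$ for $i\neq m$. Hence $\omega_m\ge1-Le^{-R\gamma/s}$, and $D_R\le sL^{1/R}-s\omega_m$ gives the bound.

For item 4 take $\alpha_1\le s/L$, and let $i$ attain the minimum in $\mu_m$. If $\mu_m\le0$, then $\omega_i\ge\omega_m$. Otherwise $z_m\ge s/L$, so $z_i/z_m\ge1-1/R$ and $\omega_i\ge\omega_m/e$. In both cases $\bar\omega_m\le3/4$, and item 2 proves the claim for $R$ above some $R_1$.

For $2\le R\le R_1$, equality in Hölder's inequality requires $z(y)\propto z(u_m)$, which implies $\mu_m(y)>0$. Thus $D_R$ is positive on the compact set of pairs $(R,y)$ with $\mu_m(y)\le0$. It is therefore bounded below on a neighborhood of that set, and it remains to decrease $\alpha_0$ and $\alpha_1$. ∎

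In particular, $W$ separates a sample exactly when $O_R(W)\to0$ as $R\to\infty$.

*Proof of Theorem 1* Here $(Cy)_i=\sum_jv_jy_j-v_iy_i$, so the decision maximizes $(Wx)_i+\log v_i$. Separability is therefore linear separability. Scaling up a linear separator drives $O_R$ to zero, and every classifier with $O_R<\alpha_0$ separates the sample by Lemma 1. ∎

From now on, $C$ is not class-weighted.

## 3 Curved decision boundaries

### 3.1 A boundary with at least three terms

Call two decisions *neighbors* if, at some $y$ with positive entries, they are the only optimal ones.

**Lemma 2** *The rows of $C$ belonging to some two neighbors differ in at least three entries.*

*Proof* Rows $i$ and $k$ always differ in entries $i$ and $k$. Suppose that the rows of neighbors differ nowhere else. Decision $i$ is uniquely optimal near $u_i$. Hence no three rows are collinear, since the middle one would never be uniquely optimal.

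Fix $l\ne i$. Start at a generic positive $y$ where $i$ is uniquely optimal, and increase $y_l$. Eventually $i$ ties with another decision $k$, and by genericity with only one. Then $k$ is a neighbor of $i$ and $c_{kl}\ne c_{il}$, so $k=l$. Thus all pairs are neighbors, and $C$ is class-weighted, a contradiction. ∎

Renumber the classes so that these neighbors are $0$ and $1$, and so that $a_j=c_{0j}-c_{1j}$ is nonzero exactly for $j=0,\dots,r$. Then $r\ge2$ and $a_0<0<a_1$. Exchanging the two neighbors if necessary, we also have $a_2>0$. In the coordinates $\theta_j=\log(y_j/y_0)$, $1\le j\le r$,
$$(Cy)_0-(Cy)_1=y_0\,g(\theta),\qquad g(\theta)=a_0+\sum_{j=1}^ra_je^{\theta_j}.\tag{2}$$
Let $H=\{\theta\in\mathbb R^r:g(\theta)=0\}$. Take a positive $y$ at which only $0$ and $1$ are optimal, and freeze its ratios $y_j/y_0$ for $j>r$. There is then an open ball $\Omega\subset\mathbb R^r$, centered on $H$, on which both $0$ and $1$ are strictly cheaper than every other decision.

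All our samples use only class $1$ (*positive*) and class $0$ (*negative*). A *solution* of such a sample is an affine map $T$ into $\mathbb R^r$ such that every $g(Tx^k)$ has the prescribed strict sign. The solution is *local* if every $Tx^k$ lies in $\Omega$. By (2), every separating classifier gives a solution. Conversely, every local solution gives a separating classifier, whose margin at $x^k$ depends only on $Tx^k$.

### 3.2 Exponential sums along the boundary

An *exponential polynomial* is a finite sum $\sum_\nu P_\nu(\theta)e^{\nu\cdot\theta}$, with distinct real *frequencies* $\nu$ and nonzero polynomials $P_\nu$. This representation is unique. We work on $(\mathbb R^r)^q$ and call its factors *blocks*. Null sets in $H^q$ refer to surface measure. Let
$$Y=\Big\{X\in(\mathbb C\setminus\{0\})^r:\ a_0+\sum_ja_jX_j=0\Big\}.$$
Since $r\ge2$, the closure of $Y$ contains, for each $j$, a point at which $X_j$ is the only vanishing coordinate.

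**Lemma 3** *Suppose that a nonzero exponential polynomial $F$ vanishes on a non-null subset of $H^q$. Then there are a set $\Lambda$ of its frequencies, an element $\nu_0\in\Lambda$ and nonzero numbers $\beta_\nu$ such that all $\nu-\nu_0$, $\nu\in\Lambda$, are integer vectors and $\sum_{\nu\in\Lambda}\beta_\nu X^{\nu-\nu_0}=0$ on $Y^q$.*

*Proof* The complex zero set $H_{\mathbb C}$ of $g$ is a manifold. Coordinatewise exponentiation makes it a covering of the connected set $Y$, with deck group $2\pi\mathrm i\,\mathbb Z^r$. A small loop in $Y$ around $X_j=0$ lifts to a path from $\theta$ to $\theta+2\pi\mathrm i\,e_j$. Hence $H_{\mathbb C}$ is connected.

In a local chart of $H_{\mathbb C}^q$, the function $F$ vanishes on a set of real points of positive measure. It therefore vanishes on all of $H_{\mathbb C}^q$. So do its translates by $2\pi\mathrm i\,k$, for $k\in\mathbb Z^{rq}$.

These translates span a finite-dimensional space, on which the translations commute. Let $\sum_{\nu\in\Lambda}P_\nu e^{\nu\cdot\theta}$ be a common eigenvector. Comparing leading terms shows that its eigenvalue is $e^{2\pi\mathrm i\,\nu\cdot k}$ for every $\nu\in\Lambda$. Thus the frequencies in $\Lambda$ differ by integer vectors. Each $P_\nu$ is then periodic, hence constant. Dividing by $e^{\nu_0\cdot\theta}$ gives the relation. ∎

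The next lemma controls arbitrary sequences of classifiers, including those whose weights diverge. Signs take values in $\{-1,0,1\}$.

**Lemma 4** *Let $f_n(\theta)=\sum_{j=1}^Nb_{nj}e^{\lambda_{nj}\cdot\theta}$, with real parameters and fixed $N$. Along a subsequence, one of the following holds.*

*(A) There is a closed set $Z$, meeting $H^q$ in a null set, such that each point outside $Z$ has a neighborhood on which $f_n$ has constant sign for all large $n$.*

*(B) There are an index set $J$ and $j_0\in J$ such that the limits $\nu_j=\lim_n(\lambda_{nj}-\lambda_{nj_0})$, $j\in J$, exist and are distinct integer vectors, and $\sum_{j\in J}\beta_jX^{\nu_j}=0$ on $Y^q$ with all $\beta_j\ne0$.*

*Proof* We pass to subsequences freely. Assume that every difference $\lambda_{nj}-\lambda_{nj'}$ either converges or tends to infinity in norm. Group the indices into clusters with convergent differences. We may assume that the sum over a cluster is identically zero for all $n$ or for none, and we discard clusters of the first kind. If no cluster remains, (A) holds.

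Choose an index $j_I$ in each remaining cluster $I$. Write its sum as $e^{\ell_{nI}}F_{nI}$, where $\ell_{nI}$ is affine with linear part $\lambda_{nj_I}$. Choose the constant term of $\ell_{nI}$ so that the Taylor coefficients of $F_{nI}$ at $0$ of order below $|I|$ have maximum modulus one.

To see that this is possible, put $\nu_{nj}=\lambda_{nj}-\lambda_{nj_I}$. For each complex $\theta$, the function $t\mapsto F_{nI}(t\theta)$ is annihilated by $\prod_{j\in I}(d/dt-\nu_{nj}\cdot\theta)$. So the low-order coefficients cannot all vanish. The same differential equation has bounded coefficients and initial data when $\theta$ is bounded. Hence the $F_{nI}$ are locally uniformly bounded on $\mathbb C^{rq}$. By Montel's theorem, $F_{nI}\to F_I\ne0$ locally uniformly.

Write $\bar\nu_j=\lim\nu_{nj}$. The limit $F_I$ is annihilated by $\prod_{j\in I}(\partial_{v_j}-\bar\nu_j\cdot v_j)$ for every choice of directions $v_j$. These operators generate the product of the maximal ideals of the points $\bar\nu_j$ in $\mathbb C[\partial]$. By the Chinese remainder theorem, $F_I$ is a sum of functions each annihilated by a power of one such ideal. It is therefore an exponential polynomial with frequencies among the $\bar\nu_j$. If some $F_I$ vanishes on a non-null subset of $H^q$, Lemma 3 gives (B).

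Otherwise, consider the differences $\ell_{nI}-\ell_{nI'}$. Their norms tend to infinity, and after normalization they converge to nonzero affine functions. Let $Z$ be the union of the zero sets of these functions and of the $F_I$. An affine function has only one frequency, so by Lemma 3 its zero set meets $H^q$ in a null set. Near any point outside $Z$, a single cluster dominates $f_n$ and determines its sign. This is (A). ∎

### 3.3 Rigidity

Put $\theta_0=0$. For each permutation $\pi$ of $\{0,\dots,r\}$ with $a_{\pi j}a_j>0$ for all $j$, define
$$\sigma_\pi(\theta)_j=\theta_{\pi j}-\theta_{\pi0}+\log\frac{a_{\pi j}\,a_0}{a_j\,a_{\pi0}} .$$
We call these maps *symmetries*. They are invertible and have distinct linear parts. They preserve the sign of $g$, because
$$g(\sigma_\pi\theta)=(a_0/a_{\pi0})\,e^{-\theta_{\pi0}}g(\theta).\tag{3}$$

A flat boundary survives a rescaling of the weights. The boundary $H$ does not.

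**Lemma 5** *For every $\eta>0$ there is a finite set $\Theta\subset(\Omega\cap\mathbb Q^r)\setminus H$ such that every affine map $T$ with $\operatorname{sign}g(T\theta)=\operatorname{sign}g(\theta)$ on $\Theta$ is within $\eta$ of a symmetry.*

*Proof* Otherwise there are maps $T_n$, bounded away from the symmetries, such that $f_n=g\circ T_n$ eventually has the sign of $g$ at each rational point of $\Omega\setminus H$. The frequencies of $f_n$ are $\lambda_{n0}=0$ and the rows $\lambda_{n1},\dots,\lambda_{nr}$ of the linear part of $T_n$. Alternative (A) of Lemma 4 is impossible, so (B) holds with $q=1$.

The Laurent polynomial in (B) has at most $r+1$ terms and is divisible by $a_0+\sum a_jX_j$. Newton polytopes add under multiplication, so its Newton polytope has the standard $r$-simplex as a Minkowski summand. It is thus $r$-dimensional, which forces it to be a simplex and $J$ to contain every index. Its $r+1$ facet normals include those of the summand. It is therefore a translate of $d$ times the standard simplex, for some integer $d\ge1$.

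Consequently $\beta_0'+\sum_j\beta_j'X_j^d$ vanishes on the closure of $Y$, with all $\beta_j'\ne0$. Set $X_3=\dots=X_r=0$ and $X_2=-(a_0+a_1X_1)/a_2$. If $d\ge2$, the coefficient of $X_1$ is nonzero. Hence $d=1$, and $\lambda_{nj}\to e_{\pi j}-e_{\pi0}$ for some permutation $\pi$, where $e_0=0$.

Divide $f_n$ by the largest modulus of its coefficients. A subsequence converges to a nonzero function $e^{-\theta_{\pi0}}\sum_jb_je^{\theta_{\pi j}}$. On $\Omega$, this limit is nonnegative where $g>0$ and nonpositive where $g<0$. Both the sum and $g$ are affine in $e^\theta$, so the sum is a positive multiple of $g$. It follows that $\pi$ preserves the signs of the $a_j$, and that $a_je^{T_n(0)_j}/a_0\to a_{\pi j}/a_{\pi0}$. Thus $T_n\to\sigma_\pi$, a contradiction. ∎

## 4 Asymptotic analysis

### 4.1 Samples as systems of constraints

Regard the bias and the columns of $T$ as unknowns in $\mathbb R^r$. A *vector* is a rational linear combination of columns, and a *point* is the bias plus a vector. A sample is then the same thing as a list of constraints $g(P)>0$ or $g(P)<0$ on points $P$. Introducing a new vector or point means adding a feature.

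**Base points.** Write $n(\theta)=\nabla g(\theta)$ and $Q_\theta(v)=\sum_ja_je^{\theta_j}v_j^2$. For $\theta\in H$, let $\tau(\theta)$ be a unit vector orthogonal to $n(\theta)$ and supported on the first two coordinates. Since $a_1,a_2>0$, we have $Q_\theta(\tau(\theta))>0$.

The map $n$ sends $H\cap\Omega$ onto a relatively open subset of the hyperplane $\sum n_j=-a_0$, which misses the origin. Fix $\theta^1\in H\cap\Omega$ and put $\tau=\tau(\theta^1)$. We can choose nearby points $\theta^2,\dots,\theta^r,\theta^0$ of $H\cap\Omega$ such that:

- $n(\theta^1),\dots,n(\theta^{r-1})$ is a basis of $\tau^\perp$;
- $n(\theta^r)\cdot\tau>0$;
- $n(\theta^0)$ is the mean of $n(\theta^1),\dots,n(\theta^r)$.

In particular $n(\theta^0)\cdot\tau>0$. By continuity, there are $\kappa>0$ and balls $U_h\subset\Omega$ of radius $\eta_0$ about the $\theta^h$ with two properties, valid for all choices of $P_h\in U_h$. First,
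$$\max\{n(P_0)\cdot v,\,-n(P_1)\cdot v,\dots,-n(P_r)\cdot v\}\ge\kappa|v|\quad\text{for all }v.\tag{4}$$
Second, the matrix with rows $n(P_1),\dots,n(P_{r-1})$ has $r-1$ singular values at least $\kappa$, and a unit vector $\tau'$ in its kernel satisfies
$$Q_{P_1}(\tau')\ge\kappa.\tag{5}$$

**Locating a point.** Let $\eta\le\eta_0$, to be fixed below. By Lemma 5, choose $\Theta$ so that every affine map $S$ preserving the signs on $\Theta$ satisfies $|\sigma^{-1}S\theta-\theta|<\eta/2$ on $\Omega$, for a symmetry $\sigma$ determined by the linear part of $S$. Choose $\rho<\eta/2$ so that translations of length below $2\rho$ keep $\Theta$ in $\Omega$ and preserve its signs. Take rational points $\tilde\theta^h$ within $\rho$ of the $\theta^h$.

Introduce $r$ new vectors, shared by the whole system, as the columns of a matrix $E$. To *locate $P$ at $h$* is to impose
$$\operatorname{sign}g\big(P+E(\theta-\tilde\theta^h)\big)=\operatorname{sign}g(\theta)\qquad(\theta\in\Theta).\tag{6}$$
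If $E=I$ and $|P-\theta^h|<\rho$, these constraints hold locally.

Conversely, in any solution $E$ determines a single symmetry $\sigma$. Composing the solution with $\sigma^{-1}$ gives another solution, in which every point located at $h$ lies within $\eta$ of $\theta^h$. We call it *normalized*.

We write $P>_h0$ for (6) together with $g(P)>0$, and define $P<_h0$ likewise.

### 4.2 Forcing a small margin

We use four groups of constraints, each of constant size. Every use of a group has its own auxiliary unknowns, and $\pm$ means that both versions are imposed.

- $\mathrm{Pos}(v)$: for new points $P_1,\dots,P_r$, impose $P_h<_h0$ and $P_h+v>_h0$.
- $\mathrm{Bd}(v,\delta)$: impose $\mathrm{Pos}(\delta\pm v)$.
- $\mathrm{Sq}(\delta,\delta')$: for a new vector $v$ and a new point $P$, impose $\mathrm{Pos}(\delta')$, $\mathrm{Bd}(v,\delta)$, $P<_00$ and $P-\delta'\pm v>_00$.
- $\mathrm{Near}_h(P,\delta)$: impose $P+\delta>_h0$ and $P-\delta<_h0$.

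**Lemma 6** *There is $A\ge1$, independent of $\eta$, such that in every normalized solution:*

1. *$\mathrm{Pos}(v)$ implies $0<|v|<2\eta$, and $n(\theta)\cdot v\ge\kappa|v|$ for all $\theta\in U_0$;*
2. *$\mathrm{Bd}(v,\delta)$ implies $|v|\le A|\delta|$;*
3. *$\mathrm{Sq}(\delta,\delta')$ implies $|\delta'|\le A|\delta|^2$;*
4. *$\mathrm{Near}_h(P,\delta)$ implies $P\in U_h$ and $|g(P)|,\,|g(P+\delta)|\le A|\delta|$.*

*Proof* In item 1, $v$ joins two distinct points of a ball of radius $\eta$. By the mean value theorem, $n\cdot v>0$ somewhere in each of $U_1,\dots,U_r$. Now apply (4).

Item 2 follows from $2\kappa|v|\le\kappa|\delta+v|+\kappa|\delta-v|\le2n(\theta^0)\cdot\delta$.

In item 3, $P-\delta'\in U_0$ by convexity. Item 1 gives $g(P-\delta')\le g(P)-\kappa|\delta'|<-\kappa|\delta'|$. Hence
$$0<g(P-\delta'+v)+g(P-\delta'-v)\le-2\kappa|\delta'|+O(|v|^2),$$
and item 2 applies.

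In item 4, $g$ has a zero on the segment from $P-\delta$ to $P+\delta$, which lies in $U_h$. All constants depend only on $\kappa$ and on the derivatives of $g$ on $\Omega$. ∎

Fix $\eta=\min\{\eta_0,1/(4A)\}$.

**Lemma 7** *There is $\beta\in(0,1)$ such that, with $E=I$ and $0<t\le\beta$, the following can be satisfied locally by a choice of their auxiliary unknowns:*

1. *$\mathrm{Pos}(te_1+v)$ and $\mathrm{Bd}(v,te_1)$, whenever $|v|\le\beta t$;*
2. *$\mathrm{Sq}(te_1,\beta t^2e_1)$;*
3. *$\mathrm{Near}_h(P,te_1)$, whenever $|P-\theta^h|\le\beta$ and $|g(P)|\le\beta t$.*

*Proof* On $\Omega$, the derivative $\partial_1g$ has a positive lower bound. This gives item 3. It also gives item 1, with some constant $\beta'$, by taking $P_h=\theta^h-(te_1+v)/2$.

For item 2, write $\delta'=\beta t^2e_1$ and take $v=\beta't\,\tau(\theta^0)$ and $P=\theta^0-\delta'$. Then $g(P)<0$. For small $t$, both values $g(\theta^0\pm v)$ exceed a fixed positive multiple of $t^2$. Hence $g(\theta^0-2\delta'\pm v)>0$ if $\beta$ is small enough. ∎

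The *chain of length $n$* consists of $\mathrm{Pos}(\delta_0)$ and $\mathrm{Sq}(\delta_j,\delta_{j+1})$ for $0\le j<n$. In a normalized solution, $A|\delta_0|<1/2$ and $A|\delta_{j+1}|\le(A|\delta_j|)^2$. Therefore
$$0<|\delta_n|\le2^{-2^n}.\tag{7}$$
The chain has local solutions with $\delta_j=t_je_1$ and $t_{j+1}=\beta t_j^2$, for every $0<t_0\le\beta$.

### 4.3 The size of R

*Proof of Theorem 2(a)* Take the chain of length $n$ together with $\mathrm{Near}_0(P,\delta_n)$, for a new point $P$. This sample has $K_0=\Theta(n)$ points. It has a local solution with $P=\theta^0$, so it is separable.

Let $x^*$ be the positive example representing $P+\delta_n$. By (2), (3), (7) and Lemma 6, every separating classifier has margin at most $A'2^{-2^n}$ at $x^*$, for a constant $A'$. Add $\lceil(sLK_0+2)/\alpha_0\rceil$ copies of $x^*$. The sample now has $K=\Theta(n)$ points and $O(n)$ features, with values in a fixed finite set.

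If $2\le R\le\alpha_12^{2^n}/A'$, Lemma 1 shows that every separating classifier has $O_R\ge sLK_0+2$. On the other hand, constant classifiers with $y\to u_1$ incur vanishing loss on the added copies, so $\inf O_R\le sLK_0$. ∎

*Remark* Other bounded divergences behave in the same way. Let $D$ be a Bregman divergence whose entropy is $C^2$ in the open simplex. Suppose that $D(u_m,\cdot)$ is at most $M_0$, tends to zero at $u_m$, and is at least $\alpha$ wherever $\mu_m\le0$. Let $S$ bound its *sensitivity*, that is, the modulus of the second derivative of the entropy in unit directions along the simplex.

The gradient of $D(u_1,\cdot)$ is the Hessian of the entropy applied to $u_1-y$, so it has norm at most $\sqrt2S$. If $(Cy)_0-(Cy)_1\le\epsilon<c_{10}$, moving a fraction $\epsilon/c_{10}$ of the way to $u_0$ makes $\mu_1\le0$. Hence $D(u_1,y)\ge\alpha-2S\epsilon/c_{10}$. The preceding proof then shows that resolving these samples requires $S\ge2^{2^{cK}}$, where $c$ and the number of copies now depend also on $M_0$ and $\alpha$.

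For the upper bound we use the following result.

**Fact 1** (Basu and Roy 2010) *Consider a polynomial of degree $d\ge2$ in $k$ variables, with integer coefficients of at most $B$ bits. A ball of radius $2^{Bd^{O(k)}}$ about the origin meets every connected component of its real zero set and contains every bounded component.*

It applies to systems of equations by summing squares.

*Proof of Theorem 2(b)* Rescale the features to integers, and take the exponentials of the weights and biases as positive unknowns. Each $e^{(Wx^k)_j}$ is a Laurent monomial in them. By repeated squaring, it is defined by $\operatorname{poly}(B)$ quadratic equations, and so are the $y^k$.

Add an unknown $\Gamma>0$ and require $\Gamma\big((Cy^k)_i-(Cy^k)_{m^k}\big)\ge1$ for all $k$ and all $i\ne m^k$. With slack variables, this is a system of equations of bounded degree and bit length $\operatorname{poly}(B)$. It is solvable exactly when the sample is separable. In particular, separability belongs to $\exists\mathbb R$.

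By Fact 1, a separable sample has a classifier whose margins are all at least $2^{-2^{\operatorname{poly}(B)}}$. Item 3 of Lemma 1 gives $\inf O_R<\alpha_0$ for all $R\ge2^{2^{\operatorname{poly}(B)}}$. By item 4, every classifier below the level $\alpha_0$ separates the sample. ∎

## 5 Computational complexity

### 5.1 Deciding separability

**Fact 2** (Abrahamsen et al. 2022) *It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all variables in $[1/2,2]$.*

*Proof of Theorem 2(c)* Membership was shown above. Given a system as in Fact 2, express each range condition as $(2x-1)(2-x)=x'^2$, with a new variable $x'$. We obtain quadratic equations $f(x)=0$ in variables $x_1,\dots,x_p$. Put $\Psi=\sum_ff^2$. The range equations show that $\Psi(x)<1$ implies $x\in[-3,3]^p$.

If there is no solution, the set $\{(x,u,u'):u\Psi(x)=1,\ u=2+u'^2\}$ is therefore bounded. Fact 1 then gives
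$$\Psi\ge2^{-2^{n_0}}\quad\text{on }\mathbb R^p,\tag{8}$$
where $n_0$ is a fixed polynomial in the input size.

Homogenize each $f$ to a quadratic form in $x_0,\dots,x_p$, written as
$$\hat f(x)=\sum_{0\le i\le j\le p}f_{ij}(x_i+x_j)^2 .$$
The $f_{ij}$ are rational, and $\sum|f_{ij}|$ is bounded by an absolute constant.

Take a chain of length $n+2$, and write $\delta,\delta',\delta''$ for $\delta_n,\delta_{n+1},\delta_{n+2}$. Introduce points $P_0,\dots,P_{r-1}$ and vectors $v_0,\dots,v_p$ and $w_{ij}^\pm$. For a constant integer $M$ chosen below, impose:

- (S1) $\mathrm{Bd}(v_i,M\delta)$ and $\mathrm{Bd}(w_{ij}^\pm,M\delta')$;
- (S2) $P_0<_00$ and $P_0+Mv_0-\delta>_00$;
- (S3) $\mathrm{Near}_h(P_h,\delta'')$ and $\mathrm{Near}_h(P_h+v_i,M\delta')$, for $1\le h<r$;
- (S4) $\mathrm{Near}_1\big(P_1\pm(v_i+v_j)-w_{ij}^\pm,\ \delta''\big)$, with matching signs;
- (S5) $\mathrm{Bd}\big(\sum f_{ij}(w_{ij}^++w_{ij}^-),\ M\delta''\big)$, for every $f$.

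*Suppose that the equations have a solution $x$*, and put $x_0=1$. Solve the chain with $\delta=te_1$, $\delta'=\beta t^2e_1$ and $\delta''=\beta^3t^4e_1$. By the implicit function theorem, there is an analytic function $\varphi$ near $0$ with
$$g\big(\theta^1+u\tau-\varphi(u)e_1\big)=0,\qquad\varphi(0)=\varphi'(0)=0 .$$
Set $P_0=\theta^0-\delta$ and $P_h=\theta^h$ for $h\ge1$. Set $v_i=tx_i\tau$ and $w_{ij}^\pm=\varphi(\pm t(x_i+x_j))\,e_1$.

Then $|v_i|=O(t)$ and $|w_{ij}^\pm|=O(t^2)$. Also $g(P_h+v_i)=O(t^2)$ for $1\le h<r$, and the points in (S4) lie on $H$. Since $\varphi(u)+\varphi(-u)=\varphi''(0)u^2+O(u^4)$ and $\hat f(x)=0$, the first argument in (S5) is $O(t^4)$. None of these constants depends on $M$ or on the instance.

Choose $M$ large enough for the bounds required by Lemma 7, and so that $n(\theta^0)\cdot(M\tau-2e_1)>0$. For sufficiently small $t$, all the constraints hold locally. The sample is separable.

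*Conversely, suppose that the sample is separable.* Take a normalized solution and put $\epsilon=|\delta|$. Then $|\delta'|=O(\epsilon^2)$ and $|\delta''|=O(\epsilon^4)$. By (S1), $|v_i|=O(\epsilon)$ and $|w_{ij}^\pm|=O(\epsilon^2)$.

By (S3), $n(P_h)\cdot v_i=O(\epsilon^2)$ for $1\le h<r$. Hence, with $\tau'$ as in (5), there are numbers $\xi_i=O(\epsilon)$ such that
$$v_i=\xi_i\tau'+O(\epsilon^2).$$
By (S2) and the mean value theorem, $Mn(\theta)\cdot v_0>n(\theta)\cdot\delta\ge\kappa\epsilon$ for some $\theta\in U_0$. So $|\xi_0|$ is at least a fixed multiple of $\epsilon$ once $n$ is large.

Expand $g$ about $P_1$ at the two points in (S4), and add the results. Since $g(P_1)=O(\epsilon^4)$, we get
$$n(P_1)\cdot(w_{ij}^++w_{ij}^-)=Q_{P_1}(\tau')\,(\xi_i+\xi_j)^2+O(\epsilon^3).$$
Together with (S5) and (5), this gives $\hat f(\xi)=O(\epsilon^3)$. Therefore
$$f(\xi_1/\xi_0,\dots,\xi_p/\xi_0)=O(\epsilon)=O(2^{-2^n})\quad\text{for every }f .$$
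For a suitable $n$, polynomial in the input size, this is incompatible with (8). So the equations have a solution. The sample is constructed in polynomial time. ∎

### 5.2 Approximate minimization

We prove part (d) against a larger class of rules. For fixed $N$, an *$N$-term rule* decides the least $i$ that minimizes $\sum_{j=1}^Nc'_{ij}e^{w_j\cdot x}$, where the $c'_{ij}$ and $w_j$ are arbitrary real parameters. Any other fixed way of breaking ties would serve equally well. Our classifiers are $L$-term rules. The networks with several exponentials per class in Sect. 5 of Santos-Rodríguez et al. (2009) are $N$-term rules with a larger $N$.

Call $w=(w_1,\dots,w_q)\in(\mathbb R^r)^q$ *concentrated* if there is a set $S$ of at most $N$ blocks with
$$\sum_{l\notin S}|w_l|<\tfrac12\max_l|w_l|.\tag{9}$$
This is an open condition.

**Lemma 8** *Given $N$, $q$ and $\varepsilon'>0$, there is a finite list of pairs $(x^+,x^-)$ of rational points of $\Omega^q$ with two properties:*

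1. *$g(x_l^+)>0>g(x_l^-)$ for every pair and every block $l$;*
2. *if a real sum of $N$ exponentials takes different signs at the two members of at least a fraction $\varepsilon'$ of the pairs, then two of its frequencies have a concentrated difference.*

*Proof* Take a sequence $\xi^1,\xi^2,\dots$ equidistributed in $(H\cap\Omega)^q$. Let the $n$-th list contain, for each $k\le n$, a pair with property 1 within $1/n$ of $\xi^k$. Suppose that for every $n$ some sum $f_n$ violates property 2, and apply Lemma 4.

In case (A), choose $\rho'>0$ so that the points at distance more than $\rho'$ from $Z$ form more than a fraction $1-\varepsilon'$ of $(H\cap\Omega)^q$. The closure of this set is covered by finitely many of the neighborhoods in (A). For large $n$, more than a fraction $1-\varepsilon'$ of the pairs then receive equal signs, a contradiction.

In case (B), $\nu_{j_0}=0$. Suppose that every other $\nu_j$ has at least $N$ nonzero blocks. Choose distinct blocks $l(j)$ with $\nu_{j,l(j)}\ne0$. A monomial with nonzero exponent is nonconstant on $Y$, since it has a zero or a pole on the closure. So there are linear functionals $\phi_1,\dots,\phi_q$ on the functions on $Y$ with $\phi_l(1)=1$ for all $l$ and $\phi_{l(j)}(X^{\nu_{j,l(j)}})=0$. Applying $\phi_1\otimes\dots\otimes\phi_q$ to the relation in (B) gives $\beta_{j_0}=0$, which is false.

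Hence some nonzero $\nu_j$ has fewer than $N$ nonzero blocks. Then $\lambda_{nj}-\lambda_{nj_0}$ is concentrated for large $n$, again a contradiction. ∎

A *label cover* instance is a regular graph $(V,\mathcal E)$ with maps $\pi_{eu},\pi_{ev}:[q]\to[q']$ for each edge $e=uv$. A labeling $l:V\to[q]$ satisfies $e$ if $\pi_{eu}(l(u))=\pi_{ev}(l(v))$.

**Fact 3** (Guruswami et al. 2016, as stated by Briët et al. 2015, Theorem 2.1) *For all $\zeta,\chi>0$ there are $q,q'$ for which it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies less than a fraction $\zeta$ of the edges. The instances have two further properties:*

- *for each vertex $v$ and labels $l\ne l'$, at most a fraction $\chi$ of the edges $e$ at $v$ have $\pi_{ev}(l)=\pi_{ev}(l')$;*
- *a set of $d|V|$ vertices spans at least $d^2|\mathcal E|/2$ edges.*

*Proof of Theorem 2(d)* Fix $N\ge L$, and put $d=\varepsilon/(2N^2)$ and $\zeta=\chi=d^2/(4N^2)$. Take an instance from Fact 3, and the list of Lemma 8 with $\varepsilon'=\varepsilon/(2L^2)$. The list does not depend on the instance.

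The feature space has one block for each vertex and label. Let $\Pi$ be the orthogonal projection onto the subspace of vectors $w$ with
$$\sum_{l:\,\pi_{eu}(l)=k}w_{u,l}=\sum_{l:\,\pi_{ev}(l)=k}w_{v,l}\qquad(e=uv\in\mathcal E,\ k\in[q']).\tag{10}$$
For each vertex $v$ and each pair in the list, place $x^\pm$ in the blocks of $v$, put zeros elsewhere, and apply $\Pi$. Label the two resulting points positive and negative. This rational sample is computable in polynomial time. Its best constant decision has mean cost $c_*=\min_i(c_{i0}+c_{i1})/2>0$.

*Suppose that a labeling $l$ satisfies every edge.* Put $Tx=\sum_vx_{v,l(v)}$. The rows of $T$ satisfy (10), so $T\Pi=T$. Thus $T$ is a local solution. Its values on the sample lie in a fixed finite set, so all margins are at least some $\gamma>0$ independent of the instance.

*Now suppose that an $N$-term rule takes different decisions on more than a fraction $\varepsilon$ of the pairs.* For at least $\varepsilon|V|/2$ vertices $v$, it does so on at least a fraction $\varepsilon/2$ of the pairs of $v$. On those pairs, the decision is determined by the signs of fewer than $L^2$ exponential sums, all with frequencies $(\Pi w_j)_v$. One of these sums takes different signs on at least a fraction $\varepsilon'$ of the pairs. By Lemma 8, some $(\Pi w_j-\Pi w_{j'})_v$ is concentrated.

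Fix the most frequent $(j,j')$ and put $w=\Pi(w_j-w_{j'})$. Then $w$ satisfies (10), and $w_v$ is concentrated for all $v$ in a set $U$ of at least $d|V|$ vertices. Let $S_v$ be the corresponding sets in (9). The set $U$ spans at least $d^2|\mathcal E|/2$ edges. Discard each edge on which the projection at some endpoint $v$ is not injective on $S_v$. At most $N^2\chi|\mathcal E|$ edges are lost, so at least $d^2|\mathcal E|/4$ remain.

Consider a remaining edge $e=uv$. Let $m_u\ge m_v$ be the largest block norms of $w_u$ and $w_v$. Let $l\in S_u$ attain $m_u$, and put $k=\pi_{eu}(l)$. The left side of (10) has norm greater than $m_u/2$. If no label of $S_v$ projected to $k$, the right side would have norm less than $m_v/2$. So some label of $S_v$ projects to $k$.

Choosing labels independently and uniformly from the sets $S_v$ therefore satisfies, in expectation, at least a fraction $d^2/(4N^2)=\zeta$ of the edges. Hence, in the negative case of Fact 3, every $N$-term rule gives equal decisions on at least a fraction $1-\varepsilon$ of the pairs. Its mean cost is at least $(1-\varepsilon)c_*$.

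*It remains to treat $O_R$.* In the positive case, Lemma 1 gives $\inf O_R/K\le\Delta_R+sLe^{-R\gamma/s}$.

For the negative case, let $G_i$ be independent standard Gumbel variables. Then $\bar\omega$ is the distribution of $\arg\max_i z_i(y)\,e^{G_i/(R-1)}$. Since $z=(s\mathbf 1\mathbf 1^T-C)y$, this decision is an $L$-term rule for each value of $G$. Averaging over $G$ and using item 2 of Lemma 1 gives $\inf O_R/K\ge(1-\varepsilon)c_*-\Delta_R$. The last claim follows by starting from a smaller $\varepsilon$ and taking $R$ large. ∎

## 6 Conclusions

On separable data, the behavior of the divergences $D_R$ is decided by one property of the cost matrix. With class weights, the decision boundaries are flat and a separating classifier can be scaled up, so any $R\ge2$ works. With any other costs, some boundary is curved in the logits, and a finite sample can fix the scale of the weights. The required $R$ can then be doubly exponential. Unless P = NP, no polynomial-time method minimizes the cost or, for large $R$, the divergence, even approximately.

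These are worst-case statements about softmax models of the posterior. They do not apply when the exponential model is placed on $z(y)$ instead of $y$, as at the end of Sect. 4.3 of Santos-Rodríguez et al. (2009), because the decisions are then linear. They also leave open how large $R$ must be on typical samples, and whether a learner with an unrestricted hypothesis class can do better.
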